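# The Stability Threshold and Worst-Case Error of BPDN-DF with Independent Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis pursuit de-noising with dynamic filtering (BPDN-DF) tracks a sparse signal by combining an $\ell_1$ penalty with a prediction from the previous estimate. Its known convergence bounds assume the restricted isometry property (RIP) at every time step. We remove this assumption for Gaussian measurement matrices drawn independently at each step, and determine the performance of optimally tuned BPDN-DF in the worst case over $K$-sparse signals and $L$-Lipschitz dynamics. As the dimensions grow proportionally, stability has a sharp threshold at an explicit number $M_*(L)$ of measurements per step. The threshold is zero for $L\le1$, and lies strictly below the Donoho–Tanner threshold exactly when $L$ is less than an explicit critical value. We also find the optimal convergence rate. For bounded noise independent of the current matrix, we find the exact steady-state error over exponentially long horizons, and the exact condition under which it improves on static BPDN. The lower bounds hold for every choice of the two tradeoff parameters, including choices that depend on the data.**

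***Index Terms*—sparse signals, dynamic filtering, phase transition, Gaussian comparison**

## I. Introduction

A filter for a time-varying signal can draw on two kinds of structure. The first is a model of the evolution,

$$a_n=f(a_{n-1})+\nu_n, \tag{1}$$

where $a_n\in\mathbb R^N$ is the state, $f$ is a known $L$-Lipschitz map, and $\nu_n$ is the modeling error, or innovation. The second is sparsity: each $a_n$ has at most $K$ nonzero entries, where $1\le K<N$. The filter observes

$$y_n=\Phi_na_n+\epsilon_n,\qquad \Phi_n\in\mathbb R^{M\times N}, \tag{2}$$

and must estimate $a_n$ causally. An orthonormal sparsity basis can be absorbed into $f$ and the Gaussian matrices used below, so we work directly with coefficients.

BPDN-DF [1]–[3] uses both structures in one convex program. Charles and Rozell [1] proved a linear convergence bound for it under the RIP, and Charles, Balavoine and Rozell [2] strengthened that bound. Both results ask each individual matrix to embed all sparse vectors, so they do not show how many measurements the dynamics can save. It was also observed in [1] that the error bound misses the improvement over static recovery seen in simulations.

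We settle both issues, in the worst case over $f$, for independently drawn Gaussian matrices. We bound the error by a scalar recursion and exhibit dynamics for which no tuning of BPDN-DF does essentially better. The stability threshold, convergence rate and steady-state error then follow from this recursion.

## II. Background

### A. Sparse approximation

Static BPDN minimizes $\|y-\Phi x\|^2+\gamma\|x\|_1$, where $\|\cdot\|$ is the Euclidean norm. Its behavior for Gaussian matrices is described by

$$V(\lambda)=K+(N-K)\,\mathbb E(|\xi_1|-\lambda)_+^2,\qquad D=\min_{\lambda\ge0}\{K\lambda^2+V(\lambda)\},$$

with $\xi_1$ standard normal. When the dimensions grow proportionally, noiseless $\ell_1$ recovery has a phase transition at $M=D$, the Donoho–Tanner threshold [4]–[6]. For $M>D$ and independent Gaussian noise of norm about $\sigma$, the worst-case error of optimally tuned BPDN is asymptotically [7]–[9]

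$$r_{\rm stat}=\sigma\sqrt{D/(M-D)}. \tag{3}$$

The main tool behind [8], [9] is Gordon's comparison inequality [10]. We use the following form, due to Thrampoulidis, Oymak and Hassibi [11, Theorem II.1 and (21)]. Let $\Phi$, $g\in\mathbb R^N$ and $w\in\mathbb R^M$ have independent $\mathcal N(0,1/M)$ entries. For compact sets $U,Y$ and continuous $\psi$, put

$$\Omega=\min_{e\in U}\max_{v\in Y}\{v^T\Phi e+\psi(e,v)\},\qquad \omega=\min_{e\in U}\max_{v\in Y}\{\|e\|\langle w,v\rangle-\|v\|\langle g,e\rangle+\psi(e,v)\}.$$

Then, for every real $\tau$,

$$\mathbb P(\Omega<\tau)\le2\,\mathbb P(\omega\le\tau). \tag{4}$$

If $U,Y$ are convex and $\psi$ is convex-concave, then also

$$\mathbb P(\Omega>\tau)\le2\,\mathbb P(\omega\ge\tau). \tag{5}$$

### B. Sparsity based dynamic filtering

Recursive sparse recovery is surveyed in [12], and tracking by iterative soft thresholding is analyzed under the RIP in [13]. The closest precise analysis is that of Wang and Liang [14]. They study a single step of the BPDN-DF program and compute its minimax risk by message passing, assuming that the prediction error is white Gaussian noise. In a filter, that error is the image of the previous error under $f$, and it can line up with the bias of the $\ell_1$ penalty. This alignment produces the threshold found here.

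Mota, Deligiannis and Rodrigues [15] bound the number of measurements for exact one-step recovery with a similar penalty. Applying Gaussian comparison along an iteration with fresh samples is the idea of the Gordon state evolution of [16]. Without the $\ell_1$ term and with $f$ the identity, the filter is a regularized sketch-and-project method [17].

### C. Basis pursuit de-noising with dynamic filtering

Given $\gamma_n\ge0$ and $\kappa_n>0$, BPDN-DF computes

$$\hat a_n=\arg\min_x\ \|y_n-\Phi_nx\|^2+\gamma_n\|x\|_1+\kappa_n\|x-f(\hat a_{n-1})\|^2. \tag{6}$$

Write $e_n=\hat a_n-a_n$. For constant parameters, the rate in [1] is $C_1L\sqrt{\kappa/(1+\kappa)}$, where $C_1$ comes from a static RIP bound. In [2] it is $\kappa L/(1+\kappa-\delta)$, where $\delta$ is an RIP constant, subject to a further condition involving the signal norm.

Our standing assumptions are these:

* The model (1)–(2) holds with $K$-sparse states, $L>0$, $\|\nu_n\|\le\nu$ and $\|\epsilon_n\|\le\sigma$.
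* The entries of $\Phi_n$ are i.i.d. $\mathcal N(0,1/M)$, and $\Phi_n$ is independent of $a_n$ and the past, taken jointly.

We call the noise *oblivious* if this joint independence also includes $\epsilon_n$.

## III. Convergence of BPDN-DF

The results depend on one function. For $c\ge0$, let

$$W(c)=\inf_{\lambda,\mu\ge0}\{G(\lambda,\mu)-c\mu\},\qquad G(\lambda,\mu)=\sqrt{(\lambda\sqrt K+\mu)^2+V(\lambda)}.$$

Thus $W(0)=\sqrt D$, and $W(c)=-\infty$ for $c>1$. Put $\varphi_\sigma(r)=r/\sqrt{r^2+\sigma^2}$. For $q>0$ and real $t$, define

$$R_t(q,\sigma)=\sup\{r>0:\ \varphi_\sigma(r)\le W(r/q)/\sqrt M+t\},\qquad \rho_t=R_t(1,0),$$

with $\sup\emptyset=0$. Note that $R_t(q,\sigma)\le q$. We will show that $R_0(q,\sigma)$ is the best error that one step can guarantee from a prediction error of size $q$, up to a tolerance $\eta\in(0,1/4]$. Set

$$R^\pm(q)=R_{\pm\eta}(q,\sigma)\pm\eta(q+\sigma),\qquad p_\eta=C_\eta e^{-M/C_\eta}.$$

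Throughout, $C_\eta$ denotes a sufficiently large constant that depends only on $\eta$.

**Theorem III.1.** *Let $r_0,\dots,r_T$ be positive numbers, and put $q_n=Lr_{n-1}+\nu$.*

*(a) Suppose that $r_n\ge R^+(q_n)$ for $1\le n\le T$. There are deterministic parameters $(\gamma_n,\kappa_n)$, depending only on $q_n,\sigma,\eta,K,M,N$, with the following property. For every system satisfying the standing assumptions, with oblivious noise and $\|e_0\|\le r_0$,*

$$\mathbb P\big(\|e_n\|\le r_n\text{ for all }n\le T\big)\ge1-Tp_\eta.$$

*(b) Suppose that $r_n\le R^-(q_n)$ for $1\le n\le T$. Let $a$ have exactly $K$ nonzero entries, each of magnitude at least $\max_nq_n$, and put $\zeta=\operatorname{sign}(a)/\sqrt K$. Consider the system*

$$f(x)=a-(L\|x-a\|+\nu)\zeta,\qquad a_n=a,\qquad \nu_n=\nu\zeta, \tag{7}$$

*with any fixed noise vectors of norm $\sigma$. With probability at least $1-Tp_\eta$, the following holds simultaneously for all sequences $\gamma_n\ge0$, $\kappa_n>0$: if $\|e_0\|\ge r_0$, then $\|e_n\|\ge r_n$ for all $n\le T$.*

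Part (b) covers even an oracle that selects the parameters after seeing the signal and all the matrices. The next theorem gives a bound of the same form as [1]. It holds for all time and from every initial error.

**Theorem III.2.** *Let $M\ge C_\eta$. There are a constant $\kappa$ and a rule that computes $\gamma_n$ from the residual $\|y_n-\Phi_nf(\hat a_{n-1})\|$, both using only $\sigma,\eta,K,M,N$, with the following property. Put*

$$\beta=(\rho_\eta+7\eta)L,\qquad \alpha=3\nu+C_\eta\sigma.$$

*If $\beta<1$, then every system satisfying the standing assumptions obeys*

$$\mathbb E\|e_n\|\le\beta^n\,\mathbb E\|e_0\|+\frac{\alpha}{1-\beta}\qquad\text{for all }n.$$

*Here $\epsilon_n$ may depend on $\Phi_n$.*

To state the consequences, let $\lambda_0$ be the minimizer in the definition of $D$, and put $c_0=\lambda_0\sqrt{K/D}$. Define $M_*(L)=W(\min\{1,1/L\})^2$. By Lemma III.4 below,

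$$M_*(L)=\begin{cases}0,&L\le1,\\[2pt] L^{-2}\min_{\lambda\ge0}\big(\lambda\sqrt K+\sqrt{(L^2-1)V(\lambda)}\big)^2,&1\le L\le1/c_0,\\[2pt] D,&L\ge1/c_0,\end{cases} \tag{8}$$

and $M_*$ increases strictly on $[1,1/c_0]$.

**Corollary III.3.** *Fix $L$ and the ratios $K/N$ and $M/N$, and let $N$ be large.*

*(i) (Threshold.) If $M>M_*(L)$, then Theorem III.2 holds with $\beta<1$ for small $\eta$. If $M<M_*(L)$, there are $\vartheta>1$ and $\eta$, independent of $N$, such that the system (7) with $\sigma=\nu=0$ and fixed $e_0\neq0$ satisfies*

$$\|e_n\|\ge\min\{\vartheta^n\|e_0\|,\ A/L\}\qquad(n\le T)$$

*for every tuning, with probability at least $1-Tp_\eta$. Here $A$ is the smallest nonzero magnitude in $a$.*

*(ii) (Rate.) If $M<D$, let $\rho$ solve $W(\rho)^2=M$. As $\eta\to0$, both the rate $\beta$ and the lower bound $(\rho_{-\eta}-\eta)L$ on the noiseless rate, given by Theorem III.1(b), tend to $\rho L$. If $M>D$, then $\beta\to0$.*

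*(iii) (Steady state.) Let $\sigma>0$ and $M>M_*(L)$. If $\nu=0$ and $L\le1$, put $r_\infty=0$. Otherwise let $r_\infty$ be the unique positive solution of*

$$\frac{r}{\sqrt{r^2+\sigma^2}}=\frac1{\sqrt M}\,W\!\Big(\frac r{Lr+\nu}\Big). \tag{9}$$

*For any $r_0,\tau>0$ there are $\eta$ and $n_0$, independent of $N$, such that for $n_0\le n\le T$, Theorem III.1(a) gives $\|e_n\|\le r_\infty+\tau$ and Theorem III.1(b) gives $\|e_n\|\ge r_\infty-\tau$. The parameters in (a) are constant for $n>n_0$. In particular,*

$$r_\infty=\sigma\sqrt{\frac{M_*(L)}{M-M_*(L)}}\qquad\text{when }\nu=0.$$

*(iv) (Gain over BPDN.) If $\sigma>0$ and $M>D$, then $r_\infty\le r_{\rm stat}$. The inequality is strict if and only if*

$$L+\nu/r_{\rm stat}<1/c_0.$$

Thus, for an exact dynamics model, filtering replaces $D$ by $M_*(L)$ in the static formula (3). Taking $\lambda=0$ in (8) gives $M_*(L)\le N(1-L^{-2})$ for $L\ge1$. When $L$ is close to one, stable tracking is therefore possible with $M<K$, where no RIP of order $K$ with $\delta<1$ can hold. At the other extreme, when $L\ge1/c_0$ the prediction term gives no worst-case gain.

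The proofs reduce to a single step. With $u=f(\hat a_{n-1})-a_n$, and dropping the time index, the error minimizes

$$\|\Phi e-\epsilon\|^2+\gamma\|a+e\|_1+\kappa\|e-u\|^2. \tag{10}$$

Scaling $a,u,\epsilon,\gamma$ by a common positive factor scales the minimizer by that factor. Choose a set $S$ of size $K$ containing the support of $a$. Choose $z$ supported on $S$, with entries $\pm1$ there that agree with the nonzero signs of $a$. Put

$$\zeta=z/\sqrt K,\qquad \Sigma=\{z+v:\ v_S=0,\ \|v\|_\infty\le1\},\qquad h(e)=\langle z,e\rangle+\|e_{S^c}\|_1.$$

Then $\Sigma$ is contained in the subdifferential of $\|\cdot\|_1$ at $a$, and $h$ is the support function of $\Sigma$.

Below, "with high probability" means with probability at least $1-p_\eta$. Such a statement is vacuous when $p_\eta\ge1$, so in proving it we may assume that $M$ exceeds any given function of $\eta$.

### A. Preliminary estimates

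**Lemma III.4.** *We have $0<c_0<1$. The function $W$ is continuous on $[0,1]$, equals $\sqrt D$ on $[0,c_0]$, and decreases strictly to $W(1)=0$ on $[c_0,1]$. On the latter interval,*

$$W(c)=\min_{\lambda\ge0}\{c\lambda\sqrt K+\sqrt{(1-c^2)V(\lambda)}\}.$$

*Proof.* We have $\lambda_0>0$ because $V'(0)<0$, and $c_0<1$ because $V>0$. For $c\le1$,

$$G(\lambda,\mu)-c\mu\ge\lambda\sqrt K\ge0. \tag{11}$$

So on $[0,1]$, $W$ is a finite infimum of nonincreasing affine functions. It is therefore nonincreasing, concave and upper semicontinuous, hence continuous. Taking $\lambda=0$ and $\mu\to\infty$ gives $W(1)=0$.

The function $G$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. Its gradient at $(\lambda_0,0)$ is $(0,c_0)$. That point therefore minimizes $G-c\mu$ exactly when $c\le c_0$, and concavity gives strict decrease of $W$ after $c_0$. For $c_0<c<1$, a minimizer exists and has $\mu>0$. By convexity we may then minimize over all real $\mu$, which gives the formula. The two endpoints are immediate. ∎

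For fixed $\epsilon$ with $\|\epsilon\|\le1$ and $g\sim\mathcal N(0,I_N/M)$, define the convex function

$$A_g(e)=\sqrt{\|e\|^2+\|\epsilon\|^2}-\langle g,e\rangle.$$

For a nonempty compact set $U$ in the ball of radius $2$ and a continuous $F\ge0$ on $U$, define

$$Z(U)=\min_U\sqrt{\|\Phi e-\epsilon\|^2+F(e)},\qquad Z_g(U)=\min_U\sqrt{A_g(e)_+^2+F(e)},\qquad \Lambda(U)=\mathbb E\min_UA_g.$$

**Lemma III.5.** *For $0<t\le1$, each of the following holds with probability at least $1-Ce^{-Mt^2/C}$, where $C$ is an absolute constant.*

1. *$|Z_g(U)-\mathbb EZ_g(U)|\le t$.*
2. *$Z(U)\ge\mathbb EZ_g(U)-t$.*
3. *If $U$ and $F$ are convex, $Z(U)\le\mathbb EZ_g(U)+t$.*
4. *If $U$ is convex, $\Lambda(U)_+-t\le\min_U\|\Phi e-\epsilon\|\le(\Lambda(U)+t)_+$.*

*Proof.* Both $Z_g(U)$ and $\min_UA_g$ are $2$-Lipschitz in $g$, so they concentrate about their means. This proves 1.

Put $\tilde A(e)=\big\|\|e\|w-\epsilon\big\|-\langle g,e\rangle$. Comparing the squares of the two norm terms gives

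$$\sup_U|\tilde A-A_g|\le2\big|\|w\|^2-1\big|+2|\langle w,\epsilon\rangle|.$$

This is at most $t/2$ with the stated probability.

Write $\|\Phi e-\epsilon\|^2=\max_v\{2v^T(\Phi e-\epsilon)-\|v\|^2\}$. Apply (4) and (5) with $v$ restricted to a ball, and let its radius tend to infinity. For each realization the restriction is eventually inactive, and the auxiliary value is $\min_U(\tilde A_+^2+F)$. Together with concentration, this proves 2 and 3.

The lower bound in 4 is 2 with $F=0$. For the upper bound, the minimax theorem gives $\min_U\|\Phi e-\epsilon\|=d_+$, where

$$d=\max_{\|v\|=1}\min_{e\in U}v^T(\Phi e-\epsilon).$$

Apply (4), which needs no convexity, to $-d$, with the roles of $e$ and $v$ exchanged. Since a max-min is at most the corresponding min-max, we get $\mathbb P(d>\tau)\le2\,\mathbb P(\min_U\tilde A\ge\tau)$. Take $\tau=\Lambda(U)+t$. ∎

The next lemma identifies $W(c)$ with the Gaussian width of part of the $\ell_1$ descent cone. For the whole cone, comparisons of this type appear in [6], [18].

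**Lemma III.6.** *Let $c\in[0,1]$ and $X=\{x:\ \|x\|\le1,\ h(x)\le0,\ \langle\zeta,x\rangle\le-c\}$. For $\xi\sim\mathcal N(0,I_N)$ and $0<\delta<1$,*

$$\mathbb E\max_{x\in X}\langle\xi,x\rangle\ge(1-\delta)W(c)-6-1/\delta.$$

*Proof.* The set $X$ contains $-\zeta$. Put $Y(\lambda)=\|(|\xi_{S^c}|-\lambda)_+\|$. The minimax theorem gives

$$\max_X\langle\xi,x\rangle=\inf_{\lambda,\mu\ge0}\Big\{\sqrt{\|\xi_S-(\lambda\sqrt K+\mu)\zeta\|^2+Y(\lambda)^2}-c\mu\Big\}. \tag{12}$$

Splitting $\xi_S$ along and orthogonally to $\zeta$ shows that, for all $t$,

$$\|\xi_S-t\zeta\|\ge\sqrt{K+t^2}-\Delta_1,\qquad \Delta_1=\big|\|\xi_S\|-\sqrt K\big|+2|\langle\xi,\zeta\rangle|.$$

Here $\mathbb E\Delta_1\le4$.

Let $y(\lambda)=(\mathbb EY(\lambda)^2)^{1/2}$, which decreases continuously to zero. For each integer $1\le k\le y(0)$, let $Y_k$ be $Y(\lambda)$ at the point where $y(\lambda)=k$. Each $Y_k$ is $1$-Lipschitz in $\xi$. Hence its variance is at most one and $\mathbb EY_k\ge k-1$. Set

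$$\Delta_2=2+\sum_k(\mathbb EY_k-Y_k-\delta k)_+.$$

Gaussian concentration gives $\mathbb E\Delta_2\le2+\sum_{k\ge1}\int_{\delta k}^\infty e^{-t^2/2}dt\le2+1/\delta$.

If $k\le y(\lambda)<k+1$, monotonicity gives $Y(\lambda)\ge Y_k\ge(1-\delta)y(\lambda)-\Delta_2$. The same lower bound on $Y(\lambda)$ is trivial when $y(\lambda)<1$. Since $V=K+y^2$, the square root in (12) is at least

$$(1-\delta)\,G\big(\lambda,\mu/(1-\delta)\big)-\Delta_1-\Delta_2.$$

Take the infimum and then the expectation. ∎

### B. An upper bound for one step

The difficulty here is that one pair $(\gamma,\kappa)$ must work for every signal, every direction of the prediction error, and every noise norm up to $\sigma$.

**Proposition III.7.** *Given $q>0$ and $\sigma\ge0$, there are $\gamma\ge0$ and $\kappa\ge\eta^5/64$, with $\gamma\sqrt K/\kappa\le4q/\eta$, such that the following holds. For any fixed $K$-sparse $a$, any fixed $\|u\|\le q$ and any fixed $\|\epsilon\|\le\sigma$, the minimizer of (10) has norm at most $R^+(q)$ with high probability.*

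*Proof.* By scaling, assume $q+\sigma=1$.

*Choice of parameters.* Put $\bar r=R_\eta(q,\sigma)+\eta/2$ and $c=\bar r/q$. By the definition of $R_\eta$, there are $\lambda,\mu'\ge0$ with

$$G(\lambda,\mu')-c\mu'\le\sqrt M\,(\varphi_\sigma(\bar r)-\eta).$$

We may assume $\lambda\sqrt K\le\sqrt M$. This follows from (11) if $c\le1$, and we can take $\lambda=0$ if $c>1$. Put

$$\mu=\mu'+\eta\sqrt M/2,\qquad \bar\sigma=\sigma+\eta\bar r/2,\qquad \bar s=\sqrt{\bar r^2+\bar\sigma^2}.$$

The function $G$ is $1$-Lipschitz in $\mu$, and $\varphi_\sigma(\bar r)$ is $(1/\bar r)$-Lipschitz in $\sigma$. Therefore

$$G(\lambda,\mu)-\mu\bar r/q\le\sqrt M\,\bar r/\bar s. \tag{13}$$

Choose

$$\theta=\frac{\bar\sigma^2}{\bar s},\qquad \gamma=\frac{2\theta\lambda}{\sqrt M},\qquad \kappa=\frac{\theta\mu}{q\sqrt M},\qquad \bar b=\frac{\theta}{\bar s}. \tag{14}$$

Since $\bar\sigma\ge\eta^2/4$ and $\bar s\le2$, we have $\kappa\ge\theta\eta/2\ge\eta^5/64$. Also $\gamma\sqrt K/\kappa\le4q/\eta$.

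Let $B$ be the ball of radius $R^+(q)=\bar r+\eta/2\le5/4$. Let $F(e)$ be $\gamma\|a+e\|_1+\kappa\|e-u\|^2$ minus its minimum over $B$. Let $e_g$ minimize $\Gamma_g=(A_g)_+^2+F$ over $B$. We first show that

$$\|e_g\|\le\bar r+\eta/4\quad\text{with high probability}. \tag{15}$$

*The optimality condition.* Write

$$r=\|e_g\|,\qquad s=\sqrt{r^2+\|\epsilon\|^2},\qquad m=\langle g,e_g\rangle,\qquad b=(1-m/s)_+,$$

and suppose that $r>\bar r$. The left derivative of $t\mapsto\Gamma_g(te_g)$ at $t=1$ is nonpositive. By convexity, the left derivative of $\|a+te_g\|_1$ there is at least $h(e_g)$. Hence

$$b(r^2-sm)+\tfrac\gamma2h(e_g)+\kappa r^2-\kappa\langle u,e_g\rangle\le0.$$

Let $H=\operatorname{dist}(\theta g+\kappa u,\frac\gamma2\Sigma)$. Then $\theta m+\kappa\langle u,e_g\rangle-\frac\gamma2h(e_g)\le rH$. Adding the two inequalities gives

$$J+\kappa r^2\le rH,\qquad J:=b(r^2-sm)+\theta m. \tag{16}$$

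*A scalar inequality.* With $m_-=\max\{-m,0\}$, we claim that

$$J\ge\bar b\,r\bar r-\theta m_-. \tag{17}$$

If $m<0$, then $b>1$ and $J\ge r^2-\theta m_-$, which suffices because $\bar b\le1$.

If $m\ge0$, then $b\in[0,1]$, and $m\ge(1-b)s$ with equality unless $b=0$. Thus

$$J\ge b^2r^2+(1-b)\big(\theta\sqrt{r^2+\|\epsilon\|^2}-b\|\epsilon\|^2\big).$$

For fixed $b$ and $r$, the right side is concave in $\|\epsilon\|^2\in[0,\bar\sigma^2]$. It suffices to bound it below by $\bar br\bar r$ at the two endpoints.

At $\|\epsilon\|=0$, it is at least $r[b^2\bar r+(1-b)\bar b\bar s]$. With $\chi=\bar r/\bar s$ and $d=1-b$, we have $\bar b=1-\chi^2$ and

$$b^2\bar r+(1-b)\bar b\bar s-\bar b\bar r=\bar s\,\big[\chi(\chi-d)^2+d(1-\chi)^2\big]\ge0.$$

At $\|\epsilon\|=\bar\sigma$, Cauchy–Schwarz gives $\theta\sqrt{r^2+\bar\sigma^2}\ge\bar b(r\bar r+\bar\sigma^2)$. Moreover,

$$(1-b)(\bar b-b)\bar\sigma^2\ge(1-\bar b)(\bar b-b)\bar\sigma^2=\bar b(\bar b-b)\bar r^2.$$

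So the expression exceeds $\bar br\bar r$ by at least

$$b^2r^2-b\bar br\bar r+\bar b(\bar b-b)\bar r^2=(br-\bar b\bar r)^2+b\bar b\bar r(r-\bar r)\ge0.$$

This proves (17).

*The random terms.* We have $H=(\theta/\sqrt M)\operatorname{dist}(\xi+v,\lambda\Sigma)$, where $\xi=\sqrt Mg$ and $v=\mu u/q$. The even function $t\mapsto\mathbb E(|\xi_1+t|-\lambda)_+^2$ has second derivative at most $2$, so it exceeds its value at zero by at most $t^2$. Summing over coordinates gives

$$\mathbb E\operatorname{dist}^2(\xi+v,\lambda\Sigma)\le V(\lambda)+\|v-\lambda z\|^2\le G(\lambda,\mu)^2.$$

By (13) and (14), $\mathbb EH\le(\bar b+\kappa)\bar r$. Now (16) and (17) give

$$r-\bar r\le\frac{H-\mathbb EH}{\kappa}+\frac{\theta m_-}{\kappa\bar r}. \tag{18}$$

To bound $m_-$, let $e^\circ$ be the deterministic minimizer of $\Gamma_0$ over $B$, and put $m^\circ=\langle g,e^\circ\rangle$. If $m<0$, then

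$$\Gamma_0(e^\circ)+m^2\le\Gamma_g(e_g)\le\Gamma_g(e^\circ)\le\Gamma_0(e^\circ)+4|m^\circ|+|m^\circ|^2.$$

Thus $m_-^2\le4|m^\circ|+|m^\circ|^2$, where $m^\circ$ is a centered Gaussian of variance at most $2/M$. Also $H$ is $\theta$-Lipschitz in $g$, $\theta/\kappa\le2/\eta$ and $\bar r\ge\eta/2$. The right side of (18) is therefore at most $\eta/4$ with high probability. This proves (15).

*Transfer to $\Phi$.* We use the strong convexity argument of [11]. Let $B'$ be the boundary sphere of $B$. On the event (15),

$$Z_g(B')^2\ge Z_g(B)^2+\kappa\eta^2/16.$$

Evaluating at the minimizer of $F$ shows that $Z_g(B)\le3$ with high probability. Hence $Z_g(B')\ge Z_g(B)+5t$ with high probability, for some $t\in(0,1]$ depending only on $\eta$.

Part 1 of Lemma III.5 now implies $\mathbb EZ_g(B')\ge\mathbb EZ_g(B)+3t$. Parts 2 and 3 give $Z(B')>Z(B)$ with high probability. On that event, the minimizer of (10) over $B$ is an interior point. By convexity it is the global minimizer. ∎

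### C. A lower bound for every tuning

We show that every point with too small an error can be improved in all terms of (10) at once. Such a point cannot be the minimizer for any parameters.

**Proposition III.8.** *Let $q>0$, and fix $\epsilon$ with $\|\epsilon\|=\sigma$. Let $a$ have exactly $K$ nonzero entries, each of magnitude at least $q$. With high probability, simultaneously for all $\gamma\ge0$, $\kappa>0$ and $q'\ge q$, the minimizer of (10) with $u=-q'\zeta$ has norm at least $R^-(q)$.*

*Proof.* Assume $q+\sigma=1$, and put $\bar r=R_{-\eta}(q,\sigma)$, so that $R^-(q)=\bar r-\eta$. We may assume $\bar r>\eta$. Then $c=\bar r/q$ lies in $(\eta,1]$, and continuity gives $W(c)/\sqrt M\ge\varphi_\sigma(\bar r)+\eta$. Take $X$ from Lemma III.6, with $\delta=\eta/4$. For $M\ge C_\eta$,

$$\mathbb E\max_X\langle g,x\rangle\ge\varphi_\sigma(\bar r)+\eta/2. \tag{19}$$

On the ball $\|e\|\le\bar r$ we have $\|a+e\|_1=\|a\|_1+h(e)$. Up to a constant, (10) there equals

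$$\|\Phi e-\epsilon\|^2+\gamma h(e)+\kappa P(e)+2\kappa(q'-q)Q(e), \tag{20}$$

where $Q(e)=\langle\zeta,e\rangle$ and $P(e)=\|e\|^2+2qQ(e)$.

Let $\|e\|\le\bar r-\eta$, $x\in X$ and $e'=e+\eta x$. Then $\|e'\|\le\bar r$, and

$$h(e')\le h(e),\qquad Q(e')\le Q(e)-\eta^2,\qquad P(e')\le P(e)-\eta^2. \tag{21}$$

The last inequality follows from $P(e')-P(e)\le2\eta(\bar r-\eta)+\eta^2-2\eta qc$.

The slope of $r\mapsto\sqrt{r^2+\sigma^2}$ on $[0,\bar r]$ is at most $\varphi_\sigma(\bar r)$. By (19), every nonempty compact $U$ in the ball of radius $\bar r-\eta$ therefore satisfies

$$\Lambda(U+\eta X)\le\Lambda(U)-4t,\qquad t:=\eta^2/8. \tag{22}$$

We now pass to finitely many convex sets. On the ball of radius $\bar r-\eta$, the pair

$$(i,j)=\big(\lceil P(e)/\eta^2\rceil,\ \lceil Q(e)/\eta^2\rceil\big)$$

takes at most $C_\eta$ values. Fix one of them, and define

$$U_\ell=\{e:\ \|e\|\le\bar r-\eta,\ P(e)\le i\eta^2,\ Q(e)\le j\eta^2,\ h(e)\le\ell\}.$$

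Let $I$ be the range of $h$ on $U_\infty$, a compact interval. For each $g$, the function $\ell\mapsto\min_{U_\ell}A_g$ is nonincreasing and convex on $I$. It is right-continuous by compactness, hence continuous. By dominated convergence, $\Lambda(U_\ell)$ is continuous on $I$.

Also $\Lambda(U_\ell)\le\min_{U_\ell}\mathbb EA_g\le1$. We can therefore divide $I$ into at most $1+1/t$ intervals $[\ell,\ell']$ such that $\Lambda(U_{\ell'})_+\ge\Lambda(U_\ell)_+-t$.

Apply part 4 of Lemma III.5 to $U_{\ell'}$ and to $U_\ell+\eta X$, and use (22). With high probability, for all pairs $(i,j)$ and all their intervals,

$$\min_{U_{\ell'}}\|\Phi e-\epsilon\|\ \ge\ (\Lambda(U_\ell)-2t)_+\ \ge\ (\Lambda(U_\ell)-3t)_+\ \ge\ \min_{U_\ell+\eta X}\|\Phi e-\epsilon\|. \tag{23}$$

This event does not involve $\gamma$, $\kappa$ or $q'$.

On this event, take any $e$ with $\|e\|\le\bar r-\eta$. Choose its pair $(i,j)$ and an interval $[\ell,\ell']$ containing $h(e)$. By (23), some $e'\in U_\ell+\eta X$ has $\|\Phi e'-\epsilon\|\le\|\Phi e-\epsilon\|$. By (21),

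$$h(e')\le\ell\le h(e),\qquad P(e')\le(i-1)\eta^2<P(e),\qquad Q(e')\le(j-1)\eta^2<Q(e).$$

Since $\kappa>0$, the objective (20) is strictly smaller at $e'$. Hence $e$ is not the minimizer. ∎

### D. Proofs of the main results

*Proof of Theorem III.1.* The prediction error $u_n=f(\hat a_{n-1})-f(a_{n-1})-\nu_n$ satisfies

$$\|u_n\|\le L\|e_{n-1}\|+\nu. \tag{24}$$

For (a), condition on $a_n$, $\epsilon_n$ and the past. If $\|e_{n-1}\|\le r_{n-1}$, Proposition III.7 applies with $q=q_n$. A union bound over the first step at which the estimate fails proves the claim.

For (b), the map in (7) is $L$-Lipschitz and $a=f(a)+\nu\zeta$, so the system is admissible. Its prediction error is $u_n=-(L\|e_{n-1}\|+\nu)\zeta$. Intersect the $T$ events of Proposition III.8 for $(\Phi_n,\epsilon_n,q_n)$. On this intersection, $\|e_{n-1}\|\ge r_{n-1}$ implies $\|e_n\|\ge R^-(q_n)\ge r_n$, whatever the parameters are. ∎

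*Proof of Theorem III.2.* Let $(\gamma^\circ,\kappa)$ be the parameters of Proposition III.7 for $q=1$ and zero noise. By scaling, $(q\gamma^\circ,\kappa)$ serves for any $q>0$. At time $n$, let $\hat q$ be the least integer power of $1+\eta$ that is at least

$$(1+\eta)\big(\|y_n-\Phi_nf(\hat a_{n-1})\|+\sigma\big),$$

with $\hat q=0$ if this quantity vanishes. Set $\gamma_n=\hat q\gamma^\circ$.

Condition on $a_n$ and the past, and drop the time index. If $u=0$ and $\sigma=0$, then $e=0$, so exclude this case. Let $e^\circ$ minimize (10) with the same parameters and with $\epsilon$ replaced by zero. For $\Delta=e-e^\circ$, the two optimality conditions and monotonicity of the subdifferential give

$$\|\Phi\Delta\|^2+\kappa\|\Delta\|^2\le\langle\Phi\Delta,\epsilon\rangle.$$

Hence $\|\Delta\|\le\sigma/(2\sqrt\kappa)\le C_\eta\sigma$, however $\epsilon$ was chosen.

The observed residual is $\|\epsilon-\Phi u\|$. With high probability, $\|u\|/(1+\eta)\le\|\Phi u\|\le(1+\eta)\|u\|$, and then

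$$\max\{\|u\|,\sigma\}\le\hat q\le(1+\eta)^3(\|u\|+2\sigma).$$

The endpoints of this deterministic interval have ratio less than $6$, so it contains at most $C_\eta$ powers of $1+\eta$. Apply Proposition III.7 with zero noise to each of them. Since $(1+\eta)^3\le1+4\eta$ and $\rho_\eta\le1$, with high probability

$$\|e^\circ\|\le(\rho_\eta+\eta)\hat q\le(\rho_\eta+6\eta)(\|u\|+2\sigma).$$

It remains to control the exceptional event. Optimality always gives

$$\kappa\langle e^\circ-u,e^\circ\rangle\le-\tfrac\gamma2h(e^\circ)\le\tfrac\gamma2\sqrt K\|e^\circ\|.$$

Therefore $\|e^\circ\|\le\|u\|+2\hat q/\eta$. Also $\hat q\le2(\|\Phi u\|+2\sigma)$ and $\mathbb E\|\Phi u\|^2=\|u\|^2$. By Cauchy–Schwarz, the exceptional event contributes at most $C_\eta\sqrt{p_\eta}\,(\|u\|+\sigma)$ to the mean of $\|e^\circ\|$. For $M$ large in terms of $\eta$, this is at most $\eta(\|u\|+\sigma)$.

The conditional mean of $\|e\|$ is thus at most $(\rho_\eta+7\eta)\|u\|+C_\eta\sigma$. By (24), $\mathbb E\|e_n\|\le\beta\,\mathbb E\|e_{n-1}\|+\alpha$, and iteration completes the proof. ∎

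*Proof of Corollary III.3.* With the ratios fixed, $W/\sqrt M$, $R_t$ and $\rho_t$ do not depend on $N$.

(i) If $L<1$, then $\rho_\eta\le1$ gives $\beta<1$ for small $\eta$. If $L\ge1$ and $M>M_*(L)$, continuity gives some $c<1/L$ with $W(c)<\sqrt M$. For small $\eta$ we then have $\rho_\eta\le c$ and $\beta<1$.

If $M<M_*(L)$, there is $c>1/L$ with $W(c)>\sqrt M$. For small $\eta$ we have $\rho_{-\eta}\ge c$ and $\vartheta:=(c-\eta)L>1$. Apply Theorem III.1(b) with $r_n=\min\{\vartheta^n\|e_0\|,A/L\}$.

(ii) If $M<D$, Lemma III.4 gives $\rho_t\to\rho$ as $t\to0$. If $M>D$, then $\rho_t=0$ for small $t$. For $\sigma=\nu=0$ we have $R^-(Lr)=(\rho_{-\eta}-\eta)Lr$, which is the stated lower bound on the rate.

(iii) For $\sigma>0$, $R_0(q,\sigma)$ is the unique root in $(0,q)$ of $\varphi_\sigma(r)=W(r/q)/\sqrt M$. It is continuous and nondecreasing in $q$. Since $W$ is nonincreasing and $\varphi_\sigma'\ge\sigma^2/(q^2+\sigma^2)^{3/2}$ on $[0,q]$,

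$$|R_t(q,\sigma)-R_0(q,\sigma)|\le|t|\,(q^2+\sigma^2)^{3/2}/\sigma^2.$$

Hence $R^\pm\to R_0$ locally uniformly as $\eta\to0$.

The left side of (9) is strictly increasing in $r$, and the right side is nonincreasing. The left side is the larger one for large $r$, because $M>M_*(L)$. It is the smaller one near zero unless $\nu=0$ and $L\le1$. Thus the map $r\mapsto R_0(Lr+\nu,\sigma)$ lies above the diagonal on $(0,r_\infty)$ and below it on $(r_\infty,\infty)$. Its iterates from $r_0$ converge to $r_\infty$.

Choose $n_0\ge1$ so that the $n_0$th iterate is within $\tau/2$ of $r_\infty$. In Theorem III.1, use $r_n=R^\pm(q_n)$ for $n<n_0$ and $r_n=r_\infty\pm\tau$ for $n\ge n_0$. For small $\eta$, these sequences satisfy the hypotheses of (a) and (b), respectively. The lower bound is trivial if $r_\infty\le\tau$. Setting $\nu=0$ in (9) gives the closed form.

(iv) We have $\varphi_\sigma(r_{\rm stat})=W(0)/\sqrt M$, so $r_\infty\le r_{\rm stat}$. The inequality is strict exactly when $W\big(r_{\rm stat}/(Lr_{\rm stat}+\nu)\big)<W(0)$. By Lemma III.4, this means $r_{\rm stat}/(Lr_{\rm stat}+\nu)>c_0$. ∎

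## IV. Numerical Values

The experiment in [1] uses $N=576$, $K=15$ and $M=68$. For these values of $N$ and $K$, the formulas above give $D\approx73$ and $1/c_0\approx1.36$, with the following approximate thresholds.

| $L$ | $\le1$ | $1.01$ | $1.05$ | $1.11$ | $\ge1.36$ |
|---|---|---|---|---|---|
| $M_*(L)$ | $0$ | $11$ | $44$ | $61$ | $73$ |

That experiment therefore lies below the static threshold. At $M=68$ we obtain $\rho\approx0.85$, so the limiting theory gives stability for $L$ up to about $1.17$. These numbers are evaluations of the formulas. They are not simulations or finite-size guarantees, and we have not optimized $C_\eta$.

## V. Conclusions

For independently drawn Gaussian matrices, the function $W$ determines the worst-case behavior of optimally tuned BPDN-DF in the proportional limit. Stability holds above $M_*(L)$ measurements per step and fails below it. Below the static threshold the best rate is $\rho L$. With oblivious noise the steady-state error is given by (9), and it improves on static BPDN precisely when $L+\nu/r_{\rm stat}<1/c_0$.

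The results do not cover a fixed measurement matrix, which the RIP theorems of [1], [2] allow. The lower bounds concern the program (6) and the worst Lipschitz dynamics. Other filters, or particular maps $f$, may need fewer measurements.
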